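# Instrumental Variable Tetrads within Strata of the Treatment

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that three or more independent instrumental variables (IVs) act on a confounded treatment X in a linear model with normal disturbances. Kuroki and Cai (2005) showed that the tetrad differences of the IVs and the response vanish once X is partialled out. This paper asks for which distributions of the IVs they also vanish among units with the same value of X. We give an exact formula, valid outside a discrete set of strata, for the rank of the conditional covariance between any two disjoint groups of these variables. It holds for every disturbance variance if the contributions of the IVs to X are bounded on a common side, apart from normal components. Under an exponential moment condition alone, it holds outside a discrete set of variances. In these settings the tetrads vanish within strata if and only if the contributions are convolution powers of one another up to shifts, or at most one of them is non-normal. For dichotomous IVs, this means equal effects and equal frequencies.

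## 1 INTRODUCTION

An instrumental variable identifies the effect of a treatment X on a response Y despite unobserved confounding, but its defining conditions are hard to check. Kuroki and Cai (2005) derived a check for several independent IVs. Given X, the covariance matrix of the IVs and Y is a diagonal matrix minus a matrix of rank one, so its tetrad differences vanish. Conditioning on a common effect thus produces the equations usually associated with a common cause.

The words "given X" have two readings. One may remove the linear regression on X, or one may restrict attention to a stratum X = x. For normal variables these agree. For dichotomous variables, Kuroki and Cai used the first. The second is the one that matters when an analysis is stratified by treatment or only treated units are sampled. For which IVs does the criterion survive this reading, and what replaces rank one when it does not?

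The closest earlier work is Dai et al. (2025), who characterized covariance ranks under linear selection, including the "inverse tetrad" produced by a collider. Their selection noise is arbitrary, but the variables being selected are jointly normal. Silva and Shimizu (2017) studied non-normal IV models through unstratified tetrads and regression residuals. Leung et al. (2016) used matrices of the Kuroki–Cai form as inverses of one-factor covariance matrices. To our knowledge, the ranks within strata have not been determined for given non-normal distributions.

In this paper, we determine them under the conditions stated in the abstract. Each IV is assigned a *shape*, the second derivative of the cumulant generating function of its contribution to X. The rank between two groups is the smaller of their numbers of linearly independent shapes. Rank one occurs in the normal case because all normal variables have the same shape. With dichotomous IVs, one treatment can produce ranks as large as those of any number of latent factors.

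The upper bound on the rank is elementary. The main work is to show that it is attained with no genericity assumption on the coefficients or distributions.

Section 2 fixes the model. Section 3 proves a rank formula for an additive collider, and Section 4 applies it to IVs. Section 4 also gives a substitute criterion that is valid in every stratum for all distributions of the IVs. Section 5 works through an example, and Section 6 lists open questions.

## 2 PRELIMINARIES

### 2.1 LINEAR STRUCTURAL EQUATION MODEL

All variables have finite variances, and $i$ always denotes the imaginary unit. A subset of an open interval is *discrete* if it has no accumulation point in that interval. Our model is

$$X=\sum_{j=1}^p a_jZ_j+\epsilon,\qquad Y=\tau X+U. \tag{1}$$

Here $Z_1,\dots,Z_p$ and $(\epsilon,U)$ are mutually independent, no $Z_j$ is constant, and $a_j\ne0$. The pair $(\epsilon,U)$ is centered normal, with $\operatorname{Var}\epsilon=\sigma^2>0$ and $\operatorname{Cov}(\epsilon,U)=\gamma\sigma^2\neq0$. For conditional IVs, the model is to be read at a fixed value of the covariates.

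We call $V_j=a_jZ_j$ the *contribution* of $Z_j$. The density of $X$ is denoted by $f$, and the covariance matrix of $(Z_1,\dots,Z_p,Y)$ given $X=x$ by $\Sigma(x)$. Conditional moments are always taken in their versions continuous in $x$.

### 2.2 TETRAD DIFFERENCE

A tetrad difference of a symmetric matrix $(c_{jk})$ is $c_{jk}c_{lm}-c_{jl}c_{km}$, with four distinct indices. It is a $2\times2$ minor with disjoint rows and columns.

**THEOREM 1 (Kuroki and Cai, 2005)**
A covariance matrix of four or more variables with no zero entry can be written as

$$\Omega-\lambda\lambda^\top,\qquad \Omega\text{ positive diagonal}, \tag{2}$$

if and only if its tetrad differences vanish and sign changes of the variables make all its off-diagonal entries negative. □

Their statement includes a further inequality, which follows from the sign condition. They also showed that the partial covariance matrix of $(Z_1,\dots,Z_p,Y)$ given $X$ has the form (2). That calculation uses only second moments, and nothing below contradicts it.

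### 2.3 SHAPES AND TAILS

Except in Section 4.3, we assume that $E e^{t_0V_j}<\infty$ for all $j$ and some $t_0>0$. Put $K_j(t)=\log Ee^{tV_j}$.

**DEFINITION 1 (SHAPE)**
The shape of $Z_j$ is the positive function $\kappa_j=K_j''$ on $(0,t_0)$, and the shape of $Y$ is $\kappa_Y=1$. Proportional shapes are regarded as the same. For $A\subseteq\{1,\dots,p,Y\}$, let

$$r(A)=\dim\operatorname{span}\{\kappa_j:j\in A\}.\qquad\square$$

Two IVs have the same shape exactly when $Ee^{tV_j}=e^{\mu t}(Ee^{tV_k})^c$ for some $\mu$ and some $c>0$. This is what we mean by convolution powers up to a shift. Poisson IVs with a common coefficient and arbitrary means are an example. An IV has the shape of $Y$ exactly when it is normal.

**DEFINITION 2 (ADMISSIBILITY)**
Let a random vector $P$ and a random variable $S$ have the form

$$(P,S)=(P^\circ+cN,\ S^\circ+N), \tag{3}$$

where $c$ is a constant vector and $N$ is centered normal with variance $v\ge0$, independent of $(P^\circ,S^\circ)$. The pair is admissible if $S^\circ$ is bounded above. A single variable is admissible if it has the form of such an $S$. □

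Bounded variables and normal variables are admissible. Replacing $X$ by $-X$ gives the version of each result for variables bounded below, or for $t_0<0$.

## 3 RANK GIVEN A COLLIDER

### 3.1 THE RANK FORMULA

In this section, $(P,S)$ and $(Q,T)$ are independent pairs of the form (3), and $X=S+T$. Their normal parts have total variance $\sigma^2>0$, and $Ee^{t_0S^\circ}$ and $Ee^{t_0T^\circ}$ are finite. The dependence of $P^\circ$ on $S^\circ$, and of $Q^\circ$ on $T^\circ$, is arbitrary. Write

$$\rho(P|S)=\operatorname{rank}\operatorname{Cov}(E[P|S]),$$

the rank used in sliced inverse regression (Li, 1991). We begin with three observations.

1) If $E[b^\top P|S]$ is constant, then so is $E[b^\top P|S,Q,T]$. Hence $b^\top P$ is uncorrelated with $Q$ given $X=x$. The same argument applies with the pairs interchanged, so

$$\operatorname{rank}\operatorname{Cov}(P,Q|X=x)\le\min\{\rho(P|S),\rho(Q|T)\}. \tag{4}$$

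This also holds given $X>x$.

2) Put $P_0=Q_0=1$, $c_0=0$ and

$$F_j(z)=e^{-vz^2/2}E[P_je^{zS}]=E[(P_j^\circ+c_jvz)e^{zS^\circ}].$$

Define $G_k$ from $(Q,T)$ in the same way. These functions are holomorphic for $0<\operatorname{Re}z<t_0/2$ and are $O(1+|z|)$ on vertical lines. If $S^\circ,T^\circ\le0$, they are holomorphic and $O(1+|z|)$ on the whole right half-plane.

By uniqueness of Laplace transforms, $\sum b_jF_j=0$ exactly when $E[\sum b_jP_j|S]=0$. Thus the $F_j$ span a space of dimension $1+\rho(P|S)$, and likewise for the $G_k$. This way of expressing constant regression is classical (Kagan et al., 1973).

3) Let $f_{jk}(x)=f(x)E[P_jQ_k|X=x]$, so that $f_{00}=f>0$. Taking the Schur complement of $f_{00}$ gives

$$\operatorname{rank}[f_{jk}(x)]=1+\operatorname{rank}\operatorname{Cov}(P,Q|X=x). \tag{5}$$

Laplace inversion along $z=t+iy$ gives

$$f_{jk}(x)=\frac1{2\pi}\int e^{\sigma^2z^2/2-zx}F_j(z)G_k(z)\,dy, \tag{6}$$

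which is an entire function of $x$. At $x=\sigma^2t$, with $\xi$ standard normal, this becomes

$$f_{jk}(\sigma^2t)=\frac{e^{-\sigma^2t^2/2}}{\sigma\sqrt{2\pi}}\,E\big[(F_jG_k)(t+i\xi/\sigma)\big]. \tag{7}$$

Our main result is that (4) is sharp for all admissible pairs.

**THEOREM 2**
Let $(P,S)$ and $(Q,T)$ be independent admissible pairs whose normal parts have positive total variance, and let $X=S+T$. For all $x$ outside a discrete set,

$$\operatorname{rank}\operatorname{Cov}(P,Q|X=x)=\min\{\rho(P|S),\rho(Q|T)\}.$$

The same is true with $X>x$ in place of $X=x$. □

Some condition on the tails is necessary. Let $S$ and $T^\circ$ have density proportional to $s^{-4}\sin^4(s/4)$, whose Fourier transform is supported in $[-1,1]$. Take $P=\cos3S$ and $Q=T=T^\circ+N$. Then $E[Pe^{iyX}]=E[PQe^{iyX}]=0$ for all $y$. The conditional covariance therefore vanishes identically, although both values of $\rho$ are one.

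### 3.2 TWO LEMMAS

We show that, along suitable strata tending to infinity, the spaces spanned by the $F_j$ and the $G_k$ converge to spaces of exponential polynomials. The first lemma selects the strata. It uses the factorization familiar from complex-variable proofs of Titchmarsh's convolution theorem. Below, $C$ denotes constants that may change from line to line.

**LEMMA 1**
Let finitely many functions $h\not\equiv0$ be holomorphic and polynomially bounded on $\operatorname{Re}z>0$. There are real numbers $\alpha_h$ and a sequence $t_n\to\infty$ such that, for each $h$,

$$\sup_{|y|\le t_n}\Big|\frac{h'}{h}(t_n+iy)-\alpha_h\Big|\to0,\qquad |h(t_n)|\ge e^{-Ct_n}.\qquad\square$$

**PROOF OF LEMMA 1**
Division by $C(1+z)^d$ does not affect the claims, so assume $|h|\le1$. We use the canonical factorization in a half-plane (Duren, 1970, Chapter 11). The zeros $z_j=x_j+iy_j$ satisfy $\sum x_j/(1+|z_j|^2)<\infty$. There are $\beta\ge0$ and a positive measure $\mu$ with $\int(1+s^2)^{-1}\mu(ds)<\infty$ such that

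$$-\log|h(z)|=\beta\operatorname{Re}z+\int\frac{\operatorname{Re}z}{|z-is|^2}\,\mu(ds)+\sum_j\log\frac{|z+\bar z_j|}{|z-z_j|}. \tag{8}$$

Consequently,

$$\frac{h'}{h}(z)=-\beta+\int\frac{\mu(ds)}{(z-is)^2}+\sum_j\frac{2x_j}{(z-z_j)(z+\bar z_j)}. \tag{9}$$

By dominated convergence,

$$e(t)=\int\frac{\mu(ds)}{t^2+s^2}+\sum_j\frac{x_j}{t^2+|z_j|^2}\to0\qquad(t\to\infty).$$

Let $t\ge6$ and $z=t+iy$ with $|y|\le t$. Call a zero *near* if it lies in the rectangle $t/2\le\operatorname{Re}w\le2t$, $|\operatorname{Im}w|\le2t$. Every $w$ outside this rectangle satisfies $|z-w|\ge t/2$, and hence $t^2+|w|^2\le20|z-w|^2$. Moreover, $|z+\bar z_j|^2=|z-z_j|^2+4tx_j$. So the integral and the zeros that are not near contribute $O(e(t))$ to (9). At $z=t$ they contribute $O(te(t))$ to (8).

A near zero contributes at most $2/|t-x_j|$ in modulus to (9). Since $|t+\bar z_j|\le|t-z_j|+2x_j$, it contributes at most $4t/|t-x_j|$ to (8) at $z=t$.

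Now pool the zeros of all the functions, and keep those with $x_j\ge3$ and $|y_j|\le4x_j$. They include all near zeros, and they satisfy $\sum1/x_j<\infty$. The lemma follows, with $\alpha_h=-\beta$, once we show that

$$q(t)=\sum_{t/2\le x_j\le2t}\frac1{|t-x_j|}$$

has lower limit zero at infinity.

Give $[6,\infty)$ the infinite measure $dt/(t\log t)$. The intervals $(x_j-1,x_j+1)$ have finite total measure, so the complement $L$ of their union has infinite measure. On the other hand,

$$\int_L\frac{q(t)\,dt}{t\log t}\le\sum_j\frac{2\log x_j}{(x_j/2)\log(x_j/2)}\le C\sum_j\frac1{x_j}<\infty.$$

Hence $\liminf_{t\to\infty}q(t)=0$. Q.E.D.

**LEMMA 2**
Let $F_1,\dots,F_m$ and $G_1,\dots,G_m$ be two linearly independent families of holomorphic, polynomially bounded functions on $\operatorname{Re}z>1$. Then the matrix $\big[E(F_jG_k)(t+i\xi)\big]$ is nonsingular for some $t>1$. □

**PROOF OF LEMMA 2**
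Replace $z$ by $z+2$. By Cauchy's estimates, the functions and all their derivatives are then polynomially bounded on $\operatorname{Re}z>0$. Let $W_0=1$, and let $W_k=\operatorname{Wr}(F_1,\dots,F_k)$ be the Wronskians. Linear independence and analyticity give $W_k\not\equiv0$. Apply Lemma 1 to these Wronskians together with those of the $G_k$. Then

$$b_k=W_k'/W_k-W_{k-1}'/W_{k-1}$$

tends to a real constant $\alpha_k$, uniformly on the segments $\{t_n+iy:|y|\le t_n\}$.

*First, we normalize the bases.* We use the classical factorization of a differential operator by Wronskians (Pólya, 1922). For $u$ in the complex span of the $F_j$, put

$$u^{[k]}=\operatorname{Wr}(F_1,\dots,F_{k-1},u)/W_{k-1}.$$

Then $u^{[1]}=u$, $u^{[m+1]}=0$, and

$$(u^{[k]})'-b_ku^{[k]}=u^{[k+1]}. \tag{10}$$

Indeed, both sides are monic differential operators of order $k$ in $u$ that annihilate $F_1,\dots,F_k$, and such an operator is unique.

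The matrix $[F_j^{[k]}(t_n)]$ is triangular with determinant $W_m(t_n)$. By Lemma 1, its entries and those of its inverse are $O(e^{Ct_n})$. Thus there is a basis $u_{n1},\dots,u_{nm}$ with $u_{nj}^{[k]}(t_n)=\delta_{jk}$, whose coefficients in terms of the $F_j$ are $O(e^{Ct_n})$.

*Next, we pass to the limit.* Uniformly in large $n$,

$$|u_{nj}(t_n+iy)|\le Ce^{C|y|}\qquad\text{for all real }y. \tag{11}$$

For $|y|\le t_n$, this follows from (10) and Gronwall's inequality. For $|y|>t_n$, it follows from the bound on the coefficients and the polynomial growth of the $F_j$.

Solutions of (10) depend continuously on its coefficients. Hence $u_{nj}(t_n+iy)\to p_j(iy)$ for each $y$, where $p_1,\dots,p_m$ is a basis of

$$\mathcal P=\Big\{p:\ \prod_{k=1}^m\Big(\frac d{dz}-\alpha_k\Big)p=0\Big\}.$$

In the same way, the $G_k$ yield bases $v_{nk}$ converging to a basis $q_k$ of a space $\mathcal Q$ with real exponents $\beta_1,\dots,\beta_m$. By (11) and dominated convergence,

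$$E(u_{nj}v_{nk})(t_n+i\xi)\to E[p_j(i\xi)q_k(i\xi)].$$

*Finally, we show that the limit is nonsingular.* This is the extended total positivity of the exponential kernel (Karlin, 1968), and we recall the argument. Suppose that $0\ne p\in\mathcal P$ and that $E[p(i\xi)q(i\xi)]=0$ for all $q\in\mathcal Q$. Then

$$R(s)=e^{s^2/2}E[p(i\xi)e^{is\xi}]$$

vanishes at $\beta_1,\dots,\beta_m$, counted with multiplicity. A term $z^le^{\alpha z}$ of $p$ contributes $\partial_\alpha^l e^{-\alpha^2/2-\alpha s}$, which is $e^{-\alpha s}$ times a polynomial of degree exactly $l$. So $R$ is a nonzero sum $\sum_\alpha R_\alpha(s)e^{-\alpha s}$, with real exponents and $\sum(1+\deg R_\alpha)\le m$.

Its real or imaginary part is a nonzero real function of this form. By Rolle's theorem, such a function has at most $m-1$ real zeros, counted with multiplicity. This is a contradiction. Hence the matrix of the lemma is nonsingular at $t_n+2$ for large $n$. Q.E.D.

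**PROOF OF THEOREM 2**
Rescale and shift so that $\sigma=1$ and $S^\circ,T^\circ\le0$. Let $m=1+\min\{\rho(P|S),\rho(Q|T)\}$. By observation 2, we can choose $m$ linearly independent functions among the $F_j$, and $m$ among the $G_k$. By Lemma 2 and (7), the corresponding minor of $[f_{jk}(x)]$ is not identically zero. It is entire, so its real zeros form a discrete set. Now use (4) and (5).

For $X>x$, replace $f_{jk}(x)$ by $\int_x^\infty f_{jk}$. In (6), this replaces $F_j(z)$ by $F_j(z)/z$. Lemma 2 still applies, and the rest is unchanged. Q.E.D.

## 4 INSTRUMENTAL VARIABLES WITHIN STRATA

### 4.1 LINEAR CASE

We return to model (1).

**THEOREM 3**
For disjoint nonempty sets $A,B\subseteq\{1,\dots,p,Y\}$ and every $x$,

$$\operatorname{rank}\Sigma_{A,B}(x)\le\min\{r(A),r(B)\}.$$

There is a discrete set $\Delta\subset(0,\infty)$, depending only on the distributions of the contributions, such that for $\sigma\notin\Delta$ equality holds for all $x$ outside a discrete set. If every contribution is admissible, one can take $\Delta=\emptyset$. □

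**PROOF OF THEOREM 3**
By symmetry, assume $Y\notin A$. Within a stratum, $Y$ differs from $U$ by a constant. Put $P=(V_j)_{j\in A}$, $S=\sum_{j\in A}V_j$ and $T=X-S$. Let $Q$ consist of the $V_k$ with $k\in B$, together with $U$ if $Y\in B$. Then

$$\frac{E[V_je^{tS}]}{Ee^{tS}}=K_j'(t),\qquad \frac{E[V_ke^{tT}]}{Ee^{tT}}=K_k'(t),\qquad \frac{E[Ue^{tT}]}{Ee^{tT}}=\gamma\sigma^2t.$$

A linear combination has constant regression on $S$, or on $T$, exactly when the corresponding combination of these functions is constant. Differentiating gives $\rho(P|S)=r(A)$ and $\rho(Q|T)=r(B)$. The inequality is therefore (4).

If the contributions are admissible, regress the normal variables in each pair on the normal part of its sum. The residuals are independent of that part, so both pairs are admissible and Theorem 2 applies.

In general, take $\epsilon$ as the only normal part. The function associated with $U$ is $\gamma\sigma^2zG_0(z)$. After this constant factor is dropped, none of the $F_j$ or $G_k$ depends on $\sigma$ or $\gamma$. Choose $m=1+\min\{r(A),r(B)\}$ linearly independent functions from each family, and a point $t\in(0,t_0/2)$ at which both Wronskians are nonzero. After changes of basis,

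$$F_j(t+z)=z^j+O(z^m),\qquad G_j(t+z)=z^j+O(z^m)\qquad(0\le j<m).$$

At $z=iy$ these functions are bounded by $C|y|^j(1+|y|)$. Dominated convergence gives

$$\sigma^{j+k}E(F_jG_k)(t+i\xi/\sigma)\to i^{j+k}E\xi^{j+k}\qquad(\sigma\to\infty).$$

The limit is nonsingular, because $[E\xi^{j+k}]$ is positive definite. Thus $\det[E(F_jG_k)(t+i\xi/\sigma)]$ is not identically zero in $\sigma$. It is analytic in $\sigma>0$, since each entry is the integral of a fixed polynomially bounded function against $\sigma e^{-\sigma^2y^2/2}$. Its zeros are therefore discrete.

Let $\Delta$ be the union of these zero sets over the finitely many pairs $(A,B)$. For $\sigma\notin\Delta$, (7) gives an $m\times m$ minor that is nonzero at $x=\sigma^2t$. We conclude as in Theorem 2. Q.E.D.

This answers the question of Section 1.

**THEOREM 4**
In model (1), let $p\ge3$, and suppose that all contributions are admissible or that $\sigma\notin\Delta$. The following are equivalent.

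1. All tetrad differences of $\Sigma(x)$ vanish on a set of values of $x$ having an accumulation point.
2. They vanish for every $x$.
3. Either (a) all IVs have the same shape, or (b) at most one IV is non-normal.

In case (a), $\Sigma(x)$ has the form (2) for every $x$. In case (b), it has that form exactly where $(\log f)''(x)<0$. □

**PROOF OF THEOREM 4**
Condition 3 says that all but at most one of $\kappa_1,\dots,\kappa_p,\kappa_Y$ are proportional. Of two disjoint pairs of indices, one then has $r=1$. So 3 implies 2, and clearly 2 implies 1.

Under 1, Theorem 3 shows that no two disjoint pairs both have $r=2$. Suppose that $j$ and $k$ have different shapes. The remaining indices, of which there are at least two, must share one shape. If both $j$ and $k$ differed from it, pairing them with two distinct remaining indices would give a contradiction. This proves 3.

In case (a), write $\kappa_j=w_j\kappa$ with $w_j>0$ and $\sum w_j=1$. Then $V_j/w_j-V_k/w_k$ has constant regression on $V_j+V_k$. By observation 1, it is conditionally uncorrelated with $Y$ and with every other contribution. Hence there are numbers $c$ and $c_Y$, depending on $x$, such that

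$$\operatorname{Cov}(V_j,V_k|x)=w_jw_kc\quad(j\ne k),\qquad \operatorname{Cov}(V_j,Y|x)=w_jc_Y.$$

Put $R=\sum_{j>1}V_j$. The conditional distribution of $(V_1,R)$ has the form $e^{-vs/\sigma^2}\mu(dv)\nu(ds)$. By Chebyshev's symmetrization, its covariance is the integral of

$$\tfrac14(v-\tilde v)(s-\tilde s)\big[e^{-(vs+\tilde v\tilde s)/\sigma^2}-e^{-(v\tilde s+\tilde vs)/\sigma^2}\big]$$

against $\mu(dv)\mu(d\tilde v)\nu(ds)\nu(d\tilde s)$. The integrand is negative when $v\ne\tilde v$ and $s\ne\tilde s$, and zero otherwise. Thus $w_1(1-w_1)c<0$. We obtain (2) with $\lambda_j=w_j\sqrt{-c}/a_j$ and $\lambda_Y=-c_Y/\sqrt{-c}$.

In case (b), let $V_1,\dots,V_{p-1}$ be normal. Put $N=X-V_p$, $s=\operatorname{Var}N$ and $\ell=(\log f)''(x)$. Differentiating the normal convolution $f$ twice gives $\operatorname{Var}(N|x)=s+s^2\ell$. This is positive, because $V_p$ is not conditionally constant. Let $L_j$ range over $V_1,\dots,V_{p-1},U$, and put $s_j=\operatorname{Cov}(L_j,N)\ne0$. Regression on $N$ gives

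$$\operatorname{Cov}(L_j,L_k|x)=s_js_k\ell\quad(j\ne k),\qquad \operatorname{Cov}(L_j,V_p|x)=-s_j(1+s\ell)\ne0.$$

If $\ell<0$, the entries $s_j\sqrt{-\ell}$ for $L_j$ and $(1+s\ell)/\sqrt{-\ell}$ for $V_p$ give (2), after rescaling by the $a_j$. Conversely, (2) forces $\lambda_1\lambda_2\lambda_p\neq0$. The product of the three conditional covariances among $V_1,V_2,V_p$ is then negative, and this product has the sign of $\ell$. Q.E.D.

### 4.2 DISCRETE CASE

Let each $Z_j$ take the values 0 and 1, coded so that $a_j>0$. Call $(a_j,\Pr(Z_j=1))$ its *type*.

**COROLLARY 1**
In model (1) with dichotomous IVs and any $\sigma>0$, the following hold for all $x$ outside a discrete set. The conditional covariance between two disjoint groups of IVs has rank equal to the smaller of their numbers of types. For $p\ge3$, the tetrad differences of $\Sigma(x)$ all vanish if and only if all IVs have the same type. □

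**PROOF OF COROLLARY 1**
An IV with coefficient $a$ and odds $o$ has shape $a^2oe^{at}/(1+oe^{at})^2$. Its poles are at $t=(-\log o+(2n+1)\pi i)/a$, for integers $n$. In a nontrivial linear relation among distinct types, take a term with nonzero coefficient and the largest $a$. Its pole with $n=0$ belongs to no other term, which is a contradiction. So distinct types have linearly independent shapes. Dichotomous variables are admissible and non-normal, and Theorems 3 and 4 finish the proof. Q.E.D.

We can also make every variable in the graph dichotomous. Let $U$ now be a non-constant dichotomous confounder, and let $N$ be standard normal, with $Z_1,\dots,Z_p,U,N$ independent. Define the treatment $D$ and the response by

$$D=1\Big\{\sum_j a_jZ_j+a_0U+N>x\Big\},\qquad \Pr(Y=1|D,U,Z)=\beta_0+\tau D+\beta U,$$

where $a_0>0$ and $\beta\neq0$. The risk difference is constant, as Kuroki and Cai assume.

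**COROLLARY 2**
In this model, let $p\ge3$. For every threshold $x$ outside a discrete set, the tetrad differences of $(Z_1,\dots,Z_p,Y)$ among the treated all vanish if and only if all but at most one of $Z_1,\dots,Z_p,U$ have the same type. □

**PROOF OF COROLLARY 2**
We have $\operatorname{Cov}(Z_j,Y|D=1)=\beta\operatorname{Cov}(Z_j,U|D=1)$, so $Y$ may be replaced by $U$. Apply the version of Theorem 2 for $X>x$. As above, each value of $\rho$ is a number of types. The pairing argument in the proof of Theorem 4 completes the proof. Q.E.D.

### 4.3 A CRITERION FOR ARBITRARY INSTRUMENTS

A short calculation shows which quantities do obey the tetrad equations in every stratum. Allow direct effects, so that $Y=\tau X+\sum d_jZ_j+U$ in (1). Write $U=\gamma\epsilon+\eta$, assume $\omega^2=\operatorname{Var}\eta>0$, and put $g_j=d_j-\gamma a_j$. Expanding the normal density of $(\epsilon,\eta)$ shows that the distribution of $(Z,Y)$ given $X=x$ is a product measure multiplied by

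$$\exp\Big(\sum_{j<k}\theta_{jk}z_jz_k+\sum_j\theta_{jY}z_jy\Big),\qquad \theta_{jk}=-\frac{a_ja_k}{\sigma^2}-\frac{g_jg_k}{\omega^2},\quad \theta_{jY}=\frac{g_j}{\omega^2}.$$

The $\theta$'s are conditional log odds ratios per unit change, so one stratum determines them. The link between colliders and pairwise interactions is known for Ising models (Kruis and Maris, 2016), and Qiu et al. (2026) use second derivatives of the log density under truncation.

**PROPOSITION 1**
For $p\ge3$ and any distributions of the independent $Z_j$, the tetrad differences of $\theta$ all vanish if and only if the IV estimands $\tau+d_j/a_j$ all agree. □

**PROOF OF PROPOSITION 1**
For distinct $j,k,l$,

$$\theta_{jk}\theta_{lY}-\theta_{jl}\theta_{kY}=\frac{a_j(a_ld_k-a_kd_l)}{\sigma^2\omega^2},$$

which proves necessity. Conversely, if $d$ is proportional to $a$, then $\theta_{jk}$ is a fixed multiple of $a_ja_k$ and $\theta_{jY}$ is a fixed multiple of $a_j$. All tetrad differences then vanish. Q.E.D.

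## 5 APPLICATION

Let $Z_1,Z_2,Z_3$ be fair coins, and let

$$X=Z_1+Z_2+2Z_3+\epsilon,\qquad Y=\tau X+\epsilon+\eta,$$

with $\sigma^2=1/(2\log2)$ and $\eta$ an independent standard normal variable. All three IVs are valid. In the stratum $X=2$, the probability of $z$ is proportional to $2^{-(2-z_1-z_2-2z_3)^2}$, as shown in Table 1.

Table 1: Distribution of the IVs given $X=2$

| $z_1z_2z_3$ | 000 | 100 | 010 | 110 | 001 | 101 | 011 | 111 |
|---|---|---|---|---|---|---|---|---|
| 66 × probability | 1 | 8 | 8 | 16 | 16 | 8 | 8 | 1 |

Hence

$$\Sigma(2)=\frac1{132}\begin{pmatrix}33&1&-15&-4\\1&33&-15&-4\\-15&-15&33&-36\\-4&-4&-36&212\end{pmatrix}.$$

The three tetrad products are proportional to $-36$, $60$ and $60$, so they do not even share a sign. Applying Theorem 1 within this stratum would reject valid IVs. By Corollary 1, the same happens in every stratum outside a discrete set.

In contrast, the three tetrad products of $\theta$ all equal $2(1+2\log2)$. If the coefficient of $Z_3$ is changed to one, the IVs have the same type, and (2) holds in every stratum.

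## 6 CONCLUSION

Under normal disturbances and the stated tail conditions, the rank created by stratifying on a treatment is a count of linearly independent shapes. The tetrad equations of Kuroki and Cai therefore extend to strata in just two cases: the IVs share one shape, or at most one is non-normal. For other IVs, they should be applied to partial covariances or to interaction parameters.

Three questions remain. First, we do not know whether exceptional variances actually occur in Theorem 3 for contributions that are not admissible. Second, the proof of Lemma 2 uses one complex variable, and it does not cover several treatments. Third, our results concern population quantities. Tests that pool the interaction parameters across strata would need their own sampling theory.
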